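# The value of gradient-norm reports in communication-efficient federated learning

Claude

*Autonomous unpublished manuscript*

**In federated learning (FL) over a wireless network, only $R$ devices can upload an update in each round, but every device can report the norm of its update. Existing schemes use these reports to decide who uploads, and their guarantees for strongly convex losses decay as $1/T$ after $T$ rounds. Here, we ask what the best possible use of the reports can achieve. We consider smooth, strongly convex losses with bounded minimizers in dimension $d\ge2$, one exact local gradient per round, a controller that may broadcast any model, and guarantees that are uniform in the number of devices. For fixed $d$ and $R$, and Gaussian report noise of any fixed positive variance, the minimax excess loss has exact order $T^{-1-2/(d+3)}/R$. For noiseless reports, the gain in the exponent lies between $2(d+2)/(d(d+3))$ and $6/(3d+1)$; we do not close this gap. The constant in our lower bound is independent of $d$. Hence, in this model, once $d\ge\log T$, no device selection rule, quantizer, or resource allocation improves the worst-case loss $1/(RT)$ by more than a constant factor.**

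federated learning | device selection | minimax rates | eikonal equation

> **Significance.** Several FL protocols collect one number from every device before choosing the few that will transmit. For strongly convex learning with one exact local gradient per round, this article bounds how much those numbers can help in an arbitrarily large network. For small models, they improve the exponent of the convergence rate, because they reveal the approximate gradients of devices that never transmit. For large models, their worst-case benefit is only a constant factor.

Federated learning (FL) trains a common model on data that remain on edge devices (1). When the devices share a wireless uplink, a central controller (CC) can receive only a few updates per round. In a large network, most devices may never upload at all, and the error caused by not hearing from them limits the accuracy of the model.

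Chen et al. (2) proposed a framework that combines device selection, lattice quantization, and resource block (RB) allocation. In each round, all $U$ devices report the norms of their updates, after which $R$ devices are chosen to upload. Their Theorem 1 bounds the excess loss after $T$ rounds by $O(1/T)$, with a partial participation term of order $1/(RT)$ when $U\gg R$. That theorem assumes uniform selection, so it makes no use of the reports. This leaves open how much the reports could improve it.

Earlier works use such scalar feedback to select samples or devices (3–7). In particular, ref. 5 derives the variance-minimizing independent sampling probabilities from the norms and notes that, in the worst case, they do no better than uniform sampling. Methods that store past gradients converge faster (8, 9), but only after most devices have uploaded. Lower bounds for stochastic optimization (10) do not cover the protocol of ref. 2, in which the CC hears from every device in every round. Separately, it is known that a convex function that is bounded below is determined, up to a constant, by the norm of its gradient (11, 12), and that this determination is stable under uniform errors (13). Those results assume that the norm is known everywhere.

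In this article, we prove upper and lower bounds over all strategies of the CC, in the model described below. First, we design a single set of broadcasts from which the gradients of all devices can be estimated at once. Then, we use these estimates to reduce the variance of the uploads. Finally, we construct losses whose gradients differ near the global optimum although their gradient norms differ only in a small, distant region. The resulting lower bound matches the upper bound when the dimension is fixed, the report noise has standard deviation at least $T^{-1/d}$, and $R\le e^{\sqrt T}$. To our knowledge, neither a worst-case rate faster than $1/T$ nor a matching lower bound was previously known for this protocol uniformly in $U$.

## Norm-Assisted FL

**Learning Problem.** The objective is
$$f(\boldsymbol b)=\frac1U\sum_{i=1}^Uf_i(\boldsymbol b),\qquad \boldsymbol b\in\mathbb R^d,\quad d\ge2, \tag{1}$$
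with minimizer $\boldsymbol b^*$. Each $f_i$ is $\rho_c$-strongly convex and $\rho_s$-smooth, and its minimizer has norm at most $D$. The constants $0<\rho_c<\rho_s$ and $D>0$ are fixed and known.

**Communication Model.** Round $t$ consists of three steps.

1. The CC broadcasts a model $\boldsymbol b_t\in\mathbb R^d$ of its choice.
2. From every device $i$, it receives $\|\nabla f_i(\boldsymbol b_t)\|+\sigma\xi_{i,t}$. The $\xi_{i,t}$ are independent standard Gaussian variables, and $\sigma\ge0$ is known.
3. It assigns each of $R\ge1$ RBs to a device, which uploads $\nabla f_i(\boldsymbol b_t)$.

All choices may be randomized and may depend on everything received so far. After $T$ rounds, the CC outputs a model $\hat{\boldsymbol b}$. The best guarantee that is uniform in the size of the network is
$$\mathcal E(T,R,\sigma)=\sup_U\ \inf_{\text{strategies}}\ \sup_{f_1,\dots,f_U}\mathbb E\{f(\hat{\boldsymbol b})-f(\boldsymbol b^*)\}. \tag{2}$$

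With $\sigma=0$, this model contains the framework of ref. 2 with one local step and exact local gradients. It covers every value of the mixing parameter in their selection rule and every RB allocation. It also covers every quantizer, since the CC can quantize an exact upload itself. A positive $\sigma$ describes reports sent over a Gaussian channel.

**Common Probing Scheme.** To describe the scheme, rescale so that $\rho_c=D=1$ and $\rho_s=\kappa$. Then $\|\boldsymbol b^*\|\le\|\nabla f(0)\|\le\kappa$. Given $0<h<1$, set
$$\eta=h^{\frac{d+2}{d+3}},\qquad t_*=\lceil\log(1/\eta)\rceil,\qquad \ell(t)=\eta\, e^{-t/(4d+16)}. \tag{3}$$

Cover the ball of radius $\kappa+4$ by $O(h^{-d})$ disjoint grid cells $Q$ of side $h$. For each cell, the CC broadcasts its center and an independent uniform point $Z_Q\in Q$. It repeats each broadcast until the averaged report has noise variance $v\le h^2$. The same broadcasts serve all devices.

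Fix a device $i$. Let $\bar Y_Q$ and $Y_Q$ be its averaged reports at the center and at $Z_Q$, and write $\bar Y(z)=\bar Y_Q$ for $z\in Q$. Let $k$ be a smooth, even probability density supported in the unit ball, and let $k_\ell=\ell^{-d}k(\cdot/\ell)$. The CC forms
$$\hat V_\ell(x)=\frac12\sum_Q\Big[\bar Y_Q^2\int_Qk_\ell(x-z)\,dz+h^dk_\ell(x-Z_Q)\big(Y_Q^2-v-\bar Y_Q^2\big)\Big]. \tag{4}$$
This is a stratified Monte Carlo estimate (14) of the smoothed function $k_\ell*\frac12\|\nabla f_i\|^2$. The CC then computes
$$\hat f_i(x)=\inf_\gamma\Big\{\int_0^{t_*}\Big[\tfrac12\|\gamma'(t)\|^2+\hat V_{\ell(t)}(\gamma(t))\Big]dt+\bar Y(\gamma(t_*))^2\Big\}. \tag{5}$$
The infimum is over paths with square-integrable velocity that start at $x$ and stay in the ball of radius $\kappa+3$. Eq. **5** is a sampled and smoothed form of the variational description of gradient flows (see ref. 11).

**Lemma 1.** *For every admissible $f_i$ and every fixed $x$ with $\|x\|\le\kappa+1$,*
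$$\mathbb E\big|\hat f_i(x)-(f_i(x)-\min f_i)\big|^2\le C\eta^4,$$
*where $C$ depends only on $d$ and $\kappa$.*

The proof is in *SI Appendix*, section 1. The grid determines the norms only to accuracy about $h$, and the finite-dimensional stability bound of ref. 13 is linear in this error. *Lemma 1* gives the smaller error $h^{2(d+2)/(d+3)}$, because sampling errors cancel along paths.

**Corrected Aggregation.** Given vectors $\boldsymbol c_1,\dots,\boldsymbol c_U$, the CC draws devices $i_1,\dots,i_R$ independently and uniformly. It then makes the control-variate update (cf. ref. 8)
$$\boldsymbol b_{t+1}=\boldsymbol b_t-\lambda_t\Big[\frac1U\sum_{i=1}^U\boldsymbol c_i+\frac1R\sum_{j=1}^R\big(\nabla f_{i_j}(\boldsymbol b_t)-\boldsymbol c_{i_j}\big)\Big]. \tag{6}$$

The full scheme has three phases of at most $T/3$ rounds each. The first runs Eq. **6** with $\boldsymbol c_i=0$ to obtain a rough model $\bar{\boldsymbol b}$. The second performs the probing and sets $\boldsymbol c_i$ to the finite-difference gradient of $\hat f_i$ at $\bar{\boldsymbol b}$, with step $\eta$. The third runs Eq. **6** with these vectors.

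**Convergence Analysis.** Define
$$\eta_+=\min\Big\{1,\Big(\frac{\sigma^2+T^{-2/d}}T\Big)^{\frac1{d+3}}\Big\},\qquad \eta_-=\min\Big\{1,\max\Big\{\Big(\frac{\sigma^2}T\Big)^{\frac1{d+3}},\,T^{-\frac3{3d+1}}\Big\}\Big\}. \tag{7}$$

**Theorem 1.** *There are $C,c>0$, depending only on $d,\rho_c,\rho_s,D$, such that, for all $T,R\ge1$ and $\sigma\ge0$,*
$$\mathcal E(T,R,\sigma)\le C\Big(\frac{\eta_+^2}{RT}+e^{-cT}\Big).$$
*The bound also holds if each upload $\boldsymbol g$ is quantized independently and without bias, with mean squared error at most $\eta_+^2\|\boldsymbol g\|^2$.*

**Theorem 2.** *There is $c>0$, depending only on $\rho_c,\rho_s,D$, such that, for all $d\ge2$, $T,R\ge1$, and $\sigma\ge0$,*
$$\mathcal E(T,R,\sigma)\ge c\,\frac{\eta_-^2}{RT}.$$
*This holds already for $U=8RT$ devices with infinitely differentiable losses.*

The proofs are in *SI Appendix*, sections 2–4. If $\sigma\ge T^{-1/d}$, then $\eta_+\le2\eta_-$. The two theorems then match up to constants whenever the exponential term is negligible, for example when $R\le e^{\sqrt T}$.

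The exponent has a geometric meaning. To change a local gradient at $\boldsymbol b^*$ by $\eta$, it suffices to change the gradient norm by $\eta^2$ in a tube of width $\eta$ and unit length. Different devices can use about $\eta^{-(d-1)}$ disjoint tubes. Since broadcasts are shared, a typical tube is probed $T\eta^{d-1}$ times. The change therefore stays hidden when $T\eta^{d-1}\eta^4\lesssim\sigma^2$.

**Extensions.** The exact exponent for noiseless reports remains open. *Theorem 2* is restricted to one local step, since the norm of a multistep update can carry additional information about the direction of the gradient. *Theorem 1* does not cover mini-batch noise, which biases the reported norms. It also counts communication only: no claim is made about the cost of solving Eq. **5** for every device.

## Results

We now state the consequences of the theorems for the framework of ref. 2, assuming $R\le e^{\sqrt T}$ throughout.

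**Noisy Reports.** For fixed $d$ and fixed $\sigma>0$,
$$\mathcal E(T,R,\sigma)=\Theta\big(R^{-1}T^{-1-2/(d+3)}\big).$$
Without reports, the optimal order is $1/(RT)$, as follows from *Theorem 2* with $\sigma^2\ge T$ and from Eq. **6** with $\boldsymbol c_i=0$. Thus, reports at any fixed noise level improve the exponent. For fixed $d$, the dithered quantizer of ref. 2 meets the condition of *Theorem 1* with a cubic lattice and $O(\log T)$ bits per coordinate, in addition to its scale factor.

**Noiseless Reports.** For $\sigma=0$ and fixed $d$,
$$c\,R^{-1}T^{-1-\frac6{3d+1}}\le\mathcal E(T,R,0)\le C\,R^{-1}T^{-1-\frac{2(d+2)}{d(d+3)}}.$$

**Table 1. Exponent $a$ in the excess loss $T^{-a}/R$**

| $d$ | No reports | Fixed noise (optimal) | Noiseless, achieved | Noiseless, cannot be exceeded |
|---|---|---|---|---|
| 2 | 1 | 1.400 | 1.800 | 1.857 |
| 3 | 1 | 1.333 | 1.556 | 1.600 |
| 10 | 1 | 1.154 | 1.185 | 1.194 |

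**Large Models.** If $d\ge\log T$, then $\eta_-^2\ge e^{-2}$. *Theorem 2* then gives $\mathcal E\ge c/(RT)$, even with noiseless reports and unquantized uploads. Uniform selection attains this order with a constant independent of $d$ (Eq. **S7**). Hence, with one local step, the order of the partial participation term in ref. 2 cannot be improved uniformly in $U$ once the model has logarithmically many parameters.

## Materials and Methods

All results are analytical, and no data were used. Logarithms are natural. Rescaling the model and the losses changes $\eta_\pm$ by factors bounded independently of $d$, so each proof uses its own normalization. We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$.

Besides the method of characteristics (15) and the inequalities of Kolmogorov and Pinsker, we use two standard facts.

- **Marcinkiewicz–Zygmund inequality.** For independent centered variables and $p\ge2$, $\|\sum_jX_j\|_p^2\le C_p\sum_j\|X_j\|_p^2$.
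- **Morrey's inequality** (15). For $p>d$ and smooth $g$ on a cube of side $\eta$, $\sup\|g\|^p$ is at most $C_{p,d}$ times the average of $\|g\|^p+\eta^p\|\nabla g\|^p$ over the cube.

The random-sign priors in the lower bound follow the methods of Assouad (see ref. 16) and Bakhvalov (see ref. 14).

## SI Appendix

### 1. Proof of Lemma 1

In this section, write $f$ for $f_i$. Let $a$ be its minimizer, and assume $f(a)=0$. Put $n=\|\nabla f\|$ and $V=n^2/2$. Then $n$ is $\kappa$-Lipschitz and $f\le V$. Implied constants depend on $d$, $\kappa$, and the moment order $p$. By Eq. **3**,
$$h^{d+2}=\eta^{d+3},\qquad h\lesssim\ell(t)\le\eta\lesssim e^{-t}\quad(0\le t\le t_*),\qquad\int_0^{t_*}\ell^2\,dt\lesssim\eta^2.$$

Let $\gamma_*$ solve $\gamma_*'=-\nabla f(\gamma_*)$ with $\gamma_*(0)=x$. The distance $L(t)=\|\gamma_*(t)-a\|$ satisfies $-\kappa L\le L'\le-L$. Hence $L(t)\le(\kappa+2)e^{-t}$, and $\gamma_*$ is admissible in Eq. **5**.

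*Step 1: Sampling error.* For a bounded function $\varphi$, define
$$\operatorname{Err}(\varphi)=\frac12\sum_Q\Big[\int_Q\varphi\,(\bar Y_Q^2-n^2)\,dz+h^d\varphi(Z_Q)(Y_Q^2-v-\bar Y_Q^2)\Big].$$
The summands are independent and centered. On the ball of radius $\kappa+3$, for $\ell\le1$,
$$\hat V_\ell=k_\ell*V+W_\ell,\qquad W_\ell(z)=\operatorname{Err}\big(k_\ell(z-\cdot)\big).$$

Both $Y_Q$ and $\bar Y_Q$ are within $O(h)$, in every $L^p$, of any value of $n$ on $Q$. Suppose that $|\varphi|\le A$ and that the support of $\varphi$ meets at most $m$ cells, on which $n\le B$. The Marcinkiewicz–Zygmund inequality gives
$$\|\operatorname{Err}(\varphi)\|_p^2\lesssim m\,h^{2d+2}A^2(B+h)^2. \tag{S1}$$

Also let $\Delta=\sup|\bar Y-n|$, taken over all cells. Then $\|\Delta\|_p\lesssim h^{1-d/p}$. Taking $p$ large gives $\|\Delta\|_4\lesssim\eta$.

*Step 2: Error along translates of the flow.* Define
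$$M(t,y)=\int_t^{t_*}W_{\ell(s)}(\gamma_*(s)+y)\,ds.$$
We claim that, for $q\in\{0,1,2\}$ and $\|y\|\le2\kappa+6+\sqrt d$,
$$\|\nabla_y^qM(t,y)\|_p\lesssim\eta^{2-q}e^{-t/8}(1+\|y\|/\eta)^{3/4}. \tag{S2}$$

Split $[t,t_*]$ into intervals $I$ of length at most 1, with left endpoints $j=t,t+1,\dots$. Fix one, and write $\ell=\ell(j)$ and $L=L(j)$. The arc $\gamma_*(I)$ has length $O(L)$. On $I$, the distance to $a$ decreases at rate at least $e^{-\kappa}L$. Thus, during $I$, the flow spends time $O(\ell/(L+\ell))$ in any ball of radius $\ell$.

The contribution of $I$ to a partial derivative of order $q$ is $\operatorname{Err}(\varphi)$, where
$$\varphi(z)=\int_I(\partial^qk_{\ell(s)})(\gamma_*(s)+y-z)\,ds.$$
Eq. **S1** applies with
$$A\lesssim\frac{\ell^{1-d-q}}{L+\ell},\qquad m\lesssim h^{-d}\ell^{d-1}(L+\ell),\qquad B+h\lesssim L+\ell+\|y\|.$$
Therefore,
$$\|\operatorname{Err}(\varphi)\|_p^2\lesssim h^{d+2}\ell^{-d-2q}\big[\ell(L+\ell)+\|y\|^2\big]\lesssim\eta^{3-2q}e^{j/4}\big[\eta e^{-j}+\|y\|^2\big].$$
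Since $y$ is bounded and $\eta\lesssim e^{-j}$,
$$\|y\|^2\lesssim\|y\|^{3/2}\lesssim\eta e^{-j/2}(\|y\|/\eta)^{3/2}.$$
Taking square roots and summing over $j$ proves Eq. **S2**.

Now put
$$X(t)=\sup_{\|y\|\le2\kappa+6}\frac{\|\nabla_yM(t,y)\|}{\eta\,(1+\|y\|/\eta)^{7/8}},\qquad X=\Big(\int_0^{t_*}X(t)^2dt\Big)^{1/2}.$$
Apply Morrey's inequality on the cubes $\eta(m+[0,1]^d)$, $m\in\mathbb Z^d$, that meet this range of $y$. For $p>8d$, Eq. **S2** gives
$$\mathbb EX(t)^p\lesssim e^{-pt/8}\sum_{m\in\mathbb Z^d}(1+\|m\|)^{-p/8}\lesssim e^{-pt/8}.$$
By Minkowski's inequality, every moment of $X$ is bounded independently of $h$.

*Step 3: Cost of a path.* Let $F(t,\cdot)=k_{\ell(t)}*f$. Since $k$ is even and $\nabla f$ is Lipschitz,
$$|F-f|+|\partial_tF|\lesssim\ell^2,\qquad\|\nabla F-\nabla f\|\lesssim\ell,\qquad0\le k_\ell*V-\tfrac12\|\nabla F\|^2\lesssim\ell^2.$$
The last difference is half the variance of $\nabla f$ under the kernel. Along any path,
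$$\tfrac12\|\gamma'\|^2+\tfrac12\|\nabla F\|^2=\tfrac12\|\gamma'+\nabla F\|^2-\frac{d}{dt}F(t,\gamma)+\partial_tF.$$
Hence the cost $J(\gamma)$ in Eq. **5** satisfies
$$J(\gamma)=f(x)+\frac12\int_0^{t_*}\|\gamma'+\nabla F\|^2dt+(\bar Y^2-f)(\gamma(t_*))+\mathcal N(\gamma)+O(\eta^2), \tag{S3}$$
where $\mathcal N(\gamma)=\int_0^{t_*}W_{\ell(t)}(\gamma(t))\,dt$.

For $\gamma=\gamma_*$, the integral in Eq. **S3** is $O(\eta^2)$, and $n(\gamma_*(t_*))\lesssim\eta$. Thus,
$$\hat f_i(x)\le f(x)+C(\eta^2+\Delta^2)+|M(0,0)|. \tag{S4}$$

*Step 4: No path costs much less.* Let $\gamma$ be admissible. Put $r=\gamma'+\nabla f(\gamma)$, $\varrho^2=\int\|r\|^2dt$, and $y=\gamma-\gamma_*$. Strong convexity gives
$$(\|y\|^2)'\le2\|r\|\|y\|-2\|y\|^2\le\|r\|^2-\|y\|^2.$$
Since $y(0)=0$, both $\sup\|y\|^2$ and $\int\|y\|^2$ are at most $\varrho^2$. As $\|y'\|\le\|r\|+\kappa\|y\|$, we also have $\int\|y'\|^2\le(1+\kappa)^2\varrho^2$.

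Integrating the derivative of $M(t,y(t))$ gives
$$\mathcal N(\gamma)=M(0,0)+\int_0^{t_*}\nabla_yM(t,y(t))\cdot y'(t)\,dt.$$
By the Cauchy–Schwarz and Young inequalities,
$$|\mathcal N(\gamma)-M(0,0)|\le C\eta^2X(1+\varrho/\eta)^{15/8}\le\tfrac14\varrho^2+C'\eta^2(1+X^{16}). \tag{S5}$$

In Eq. **S3**, the term $\frac12\int\|\gamma'+\nabla F\|^2$ is at least $\varrho^2/4-C\eta^2$. Also, $f\le n^2/2\le\bar Y^2+\Delta^2$. Hence, simultaneously for all admissible paths,
$$J(\gamma)\ge f(x)-C\eta^2(1+X^{16})-\Delta^2-|M(0,0)|. \tag{S6}$$
Each error term in Eqs. **S4** and **S6** has $L^2$ norm $O(\eta^2)$. ∎

### 2. Proof of Theorem 1

We may assume that $T$ exceeds a constant. Fix vectors $\boldsymbol c_i$, and set
$$\Gamma=\eta_+^2+\frac1U\sum_i\|\nabla f_i(\boldsymbol b^*)-\boldsymbol c_i\|^2.$$
With or without quantization, the bracket in Eq. **6** has conditional mean $\nabla f(\boldsymbol b_t)$ and conditional variance at most $C(\|\boldsymbol b_t-\boldsymbol b^*\|^2+\Gamma)/R$. Thus $e_t=\mathbb E\|\boldsymbol b_t-\boldsymbol b^*\|^2$ satisfies
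$$e_{t+1}\le(1-2\lambda_t+C\lambda_t^2)e_t+C\lambda_t^2\Gamma/R\le(1-\lambda_t)e_t+C\lambda_t^2\Gamma/R$$
whenever $\lambda_t\le2/t_0$, for a sufficiently large constant $t_0\ge3$.

We use the two-stage step sizes of ref. 17. Start at the origin and take $\lfloor T/6\rfloor$ steps of size $2/t_0$. The error is then $O(e^{-cT}+\Gamma/R)$. Reset $t$ to zero and take $\lfloor T/6\rfloor$ more steps, with $\lambda_t=2/(t+t_0)$. These satisfy
$$(t+t_0)(t+t_0-1)e_{t+1}\le(t+t_0-1)(t+t_0-2)e_t+4C\Gamma/R.$$
Summing shows that the last iterate obeys
$$\mathbb E\|\boldsymbol b-\boldsymbol b^*\|^2\le C\Big(e^{-cT}+\frac\Gamma{RT}\Big), \tag{S7}$$
with constants independent of $d$.

In the first phase, $\boldsymbol c_i=0$ and $\Gamma=O(1)$. Let $\bar{\boldsymbol b}$ be the projection of the last iterate onto the ball of radius $\kappa$. Then
$$\mathbb E\|\bar{\boldsymbol b}-\boldsymbol b^*\|^2\lesssim1/T\le\eta_+^2,$$
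because $2(d+2)\le d(d+3)$ for $d\ge2$.

In the second phase, take $h=A\max\{T^{-1/d},(\sigma^2/T)^{1/(d+2)}\}$ for a large constant $A$. If $h\ge1$, then $\eta_+\gtrsim1$, and the first phase already proves the theorem. Otherwise, probing takes $O(h^{-d}(1+\sigma^2/h^2))$ rounds, which is at most $T/3$ when $A$ is large. Moreover, $\eta\lesssim\eta_+$.

The probes are independent of $\bar{\boldsymbol b}$. By *Lemma 1* and smoothness, the finite differences satisfy $\mathbb E\|\boldsymbol c_i-\nabla f_i(\bar{\boldsymbol b})\|^2\lesssim\eta^2$ for every $i$. Averaging over $i$ gives $\mathbb E\Gamma\lesssim\eta_+^2$, whatever the value of $U$.

Finally, apply Eq. **S7** to the third phase, conditionally on the $\boldsymbol c_i$, and use $f(\boldsymbol b)-f(\boldsymbol b^*)\le\frac\kappa2\|\boldsymbol b-\boldsymbol b^*\|^2$. ∎

### 3. Losses with Prescribed Gradient Norms

All implied constants in sections 3 and 4 are absolute. Fix a smooth function $\psi$, supported in $[2,4]$, with $\psi'(3)=1$. Given a unit vector $e$ and $\eta>0$, write, for $z\in\mathbb R^d$,
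$$r=\|z\|,\qquad s=r^2/2,\qquad\theta=\angle(z,e),\qquad y=\theta/\eta.$$

**Lemma 2.** *Let $\varepsilon,\eta>0$ be smaller than a suitable absolute constant. Let $S$ be smooth, zero on $[0,1]$, and constant on $[2,\infty)$, with*
$$|S|\le\varepsilon,\qquad|S'|\le\varepsilon/\eta,\qquad|S''|\le\varepsilon/\eta^2. \tag{S8}$$
*Then there is a smooth function $\phi_{S,e}$ on $\mathbb R^d$, depending only on $(r,\theta)$ and minimized at $0$, such that $\|\nabla^2\phi_{S,e}-I\|\lesssim\varepsilon$ and*
$$\|\nabla\phi_{S,e}(z)\|=r\big(1+\eta^2S'(s)\psi(y)\big). \tag{S9}$$
*At a point with $r=3$ and $\theta=3\eta$, the vector $\nabla\phi_{S,e}(z)-z$ has norm $O(\varepsilon\eta)$. Its component in the direction of increasing $\theta$ is $\frac\eta3\big(S(2)+O(\varepsilon^2)\big)$.*

*Proof.* We seek $\phi=s+\eta^2F(s,y)$, with $F=0$ for $s\le1$. Then
$$\|\nabla\phi\|^2=r^2\Big[(1+\eta^2F_s)^2+\frac{\eta^2F_y^2}{4s^2}\Big].$$
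Put $\nu=1+\eta^2S'\psi$. Eq. **S9** holds if $F_s=S'\psi-K(s,y,F_y)$, where
$$K(s,y,P)=\frac{P^2}{4s^2\Big(\nu+\sqrt{\nu^2-\eta^2P^2/(4s^2)}\Big)}.$$
Substituting $F=S\psi+\varepsilon G$ gives
$$G_s+H(s,y,G_y)=0,\qquad G(1,\cdot)=0,\qquad H(s,y,p)=\varepsilon^{-1}K(s,y,S\psi'+\varepsilon p).$$
For $s\ge1$ and $|p|\le1$, Eq. **S8** shows that $H$ and its derivatives of order at most two in $(y,p)$ are $O(\varepsilon/s^2)$. It also gives $H_s=O(\varepsilon/(\eta s^2))$.

Consider the characteristics $\dot y=H_p$, $\dot p=-H_y$, starting from $(y_0,0)$ at $s=1$. Since $\int_1^\infty s^{-2}ds=1$, they exist for all $s\ge1$ and satisfy $p=O(\varepsilon)$. Gronwall's inequality for the linearized system gives
$$\partial y/\partial y_0=1+O(\varepsilon),\qquad\partial p/\partial y_0=O(\varepsilon).$$
Thus $y_0\mapsto y$ is an increasing diffeomorphism for every $s$. The characteristics therefore define a global smooth solution with $G_y,G_{yy}=O(\varepsilon)$.

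Characteristics with $y_0\notin(2,4)$ are stationary and carry $G=0$, so $G$ is supported in $2\le y\le4$. Because $S$ is smooth and vanishes for $s\le1$, the solution extends smoothly by zero to $s\le1$. In particular, $\phi=r^2/2$ near the origin and near the axis, so $\phi$ is smooth on $\mathbb R^d$.

The equation and its derivatives give $G_s,G_{sy}=O(\varepsilon/s^2)$ and $G_{ss}=O(\varepsilon/(\eta s^2))$. Consequently,
$$F_y=S\psi'+O(\varepsilon^2),\qquad|F_y|+|F_{yy}|\lesssim\varepsilon,\qquad\eta|F_s|+\eta|F_{sy}|+\eta^2|F_{ss}|\lesssim\varepsilon/s^2.$$

In the spherical orthonormal frame, $\nabla^2\phi-I$ has a $2\times2$ block with entries
$$\eta^2(F_s+r^2F_{ss}),\qquad\eta F_{sy}-\eta F_y/r^2,\qquad F_{yy}/r^2+\eta^2F_s.$$
On the remaining $d-2$ directions, it is the identity multiplied by $\eta^2F_s+\eta\cot\theta\,F_y/r^2$. All these quantities are $O(\varepsilon)$, since $r^2\ge2$ and $2\eta\le\theta\le4\eta$ on the support of $F$.

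Finally, the radial and angular components of $\nabla\phi-z$ are $\eta^2rF_s$ and $\eta F_y/r$. Evaluating them at $r=3$, $y=3$ gives the last two claims. ∎

### 4. Proof of Theorem 2

Rescale so that $\rho_c<1<\rho_s$ and $D=3$. Choose $\varepsilon$ below a sufficiently small absolute constant, and small enough that the Hessians in *Lemma 2* have eigenvalues in $[\rho_c,\rho_s]$. Let $\eta=c_1\eta_-$, where $c_1\le1/300$ is a small absolute constant. Set
$$U=8RT,\qquad M=\big\lceil4\eta_-^{-(d-1)}\big\rceil.$$
Since $\eta_-^{-(d-1)}\le T$, we have $M\le U/2$. We bound the risk under a prior, so we may assume that the CC is deterministic.

*Step 1: The network.* Take a maximal set of unit vectors that is closed under negation and has pairwise angles greater than $30\eta$. Every unit vector is within distance $30\eta$ of this set. Projecting onto a hyperplane and comparing $(d-1)$-dimensional volumes shows that the set has at least $(30\eta)^{-(d-1)}$ elements. It therefore contains $M$ antipodal pairs.

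Divide the devices into $U/2$ pairs, and distribute these as evenly as possible among the $M$ antipodal pairs. In each pair, one device receives a direction $u$ and an axis $e$ with $\angle(u,e)=3\eta$. The other receives $(-u,-e)$. Device $i$ has the loss
$$f_i(\boldsymbol b)=\phi_{S_i,e_i}(\boldsymbol b+3u_i).$$
The $S_i$ are independent and identically distributed on a finite set of functions that satisfy the hypotheses of *Lemma 2*. Their law is specified in steps 3 and 4.

Call device $i$ *active* at $\boldsymbol b$ if $z=\boldsymbol b+3u_i$ satisfies $1\le s\le2$ and $\angle(z,e_i)\le4\eta$. By Eq. **S9**, the report of an inactive device does not depend on $S_i$.

For an active device, $\|z\|\le2$ and $\angle(z,u_i)\le7\eta$. Hence $\boldsymbol b$ has component at least 1 along $-u_i$ and perpendicular component at most $14\eta$, so $\angle(\boldsymbol b,-u_i)\le14\eta$. All devices active at a given point must therefore have the same direction. It follows that
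$$\text{at most }\lceil U/(2M)\rceil\le U/M\text{ devices are active in each round.} \tag{S10}$$

*Step 2: Reduction to individual devices.* Let $\Pi$ be the transcript, and let $X_i=S_i(2)/\varepsilon$. We will show that, for an absolute constant $c_2>0$,
$$\frac1U\sum_i\mathbb E\operatorname{Var}(X_i\mid\Pi)\ge c_2. \tag{S11}$$
We first explain why this proves the theorem.

Write $m_i=\nabla f_i(0)-3u_i$. Since the $u_i$ sum to zero, $m:=\nabla f(0)=U^{-1}\sum_im_i$. The $m_i$ are independent and have norm $O(\varepsilon\eta)$, and their means cancel in pairs. Thus $\|m\|_2\lesssim\varepsilon\eta/\sqrt U$. Since $\nabla^2f=I+O(\varepsilon)$ everywhere,
$$\|\boldsymbol b^*+m\|_2\lesssim\varepsilon\|m\|_2\lesssim\varepsilon^2\eta/\sqrt U. \tag{S12}$$

Each observation concerns one device, and each decision of the CC is determined by earlier observations. The likelihood of a transcript therefore factors over devices, so the $S_i$ remain independent given $\Pi$. By *Lemma 2*, one fixed component of $m_i$ equals $\frac{\varepsilon\eta}3(X_i+O(\varepsilon))$. Eq. **S11** and the triangle inequality give
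$$\mathbb E\|\hat{\boldsymbol b}+m\|^2\ge\frac1{U^2}\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(m_i\mid\Pi)\ge\frac{\varepsilon^2\eta^2}{9U}\big(\sqrt{c_2}-C\varepsilon\big)^2.$$
For small $\varepsilon$, this and Eq. **S12** imply $\mathbb E\|\hat{\boldsymbol b}-\boldsymbol b^*\|^2\gtrsim\varepsilon^2\eta^2/U$. Strong convexity then yields the theorem.

To prove Eq. **S11**, fix a smooth nondecreasing function $\chi$ that is 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. There are two cases, according to which term attains the maximum in Eq. **7**.

*Step 3: The case $(\sigma^2/T)^{1/(d+3)}\ge T^{-3/(3d+1)}$.* Here, $T\eta_-^{d+3}\le\sigma^2$. Let
$$S_i(s)=\varepsilon\,\omega_i\,\chi(s-1),$$
where the $\omega_i$ are independent uniform signs. Eq. **S8** holds for small $c_1$, and $X_i=\omega_i$.

The mean of an active report is a known number plus $\omega_i\mu$, where $\mu$ is known and $|\mu|\le C\varepsilon\eta^2\le\eta_-^2$. Given the past, such a report carries at most $\mu^2/(2\sigma^2)$ nats of information about $\omega=(\omega_i)$. An inactive report carries none. An upload takes one of two values, so it carries at most $\log2$. By the chain rule and Eq. **S10**,
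$$\sum_iI(\omega_i;\Pi)\le I(\omega;\Pi)\le T\,\frac UM\,\frac{\eta_-^4}{2\sigma^2}+RT\log2\le\frac U4.$$
Pinsker's inequality gives $\mathbb E\big(\mathbb E[\omega_i\mid\Pi]\big)^2\le2I(\omega_i;\Pi)$. Thus Eq. **S11** holds with $c_2=1/2$.

*Step 4: The remaining case.* Here, $T\eta_-^{d+1/3}=1$. We may give the CC noiseless reports, since it can add noise itself. Put $N=\lceil4\eta_-^{-4/3}\rceil$ and
$$S_i(s)=\frac{\varepsilon}{4\sqrt N}\sum_{j=1}^N\omega_{ij}\,\chi\big(N(s-1)-j+1\big).$$
Call a sign vector *valid* if all its partial sums have absolute value at most $4\sqrt N$. By Kolmogorov's inequality, at least $15/16$ of all sign vectors are valid. Each device independently receives a uniform valid vector. Then
$$|S_i|\le\varepsilon,\qquad|S_i'|\lesssim\varepsilon N^{1/2},\qquad|S_i''|\lesssim\varepsilon N^{3/2},$$
so Eq. **S8** holds for small $c_1$.

By Eq. **S9**, an active report depends on at most one sign, whose index is determined by the broadcast. Enlarge $\Pi$ by revealing that sign, and by revealing all signs of every device that uploads. Step 2 remains valid for the enlarged transcript.

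Call a device *exposed* if it uploads or if more than $N/2$ of its signs are revealed. By Eq. **S10**, the number of exposed devices is always at most
$$RT+T\,\frac UM\,\frac2N\le\frac U8+\frac U8=\frac U4.$$

Let $\hat X_i=\mathbb E[X_i\mid\Pi]$, and let $A_i$ be the event that $i$ is not exposed and $|\hat X_i-X_i|\le1/24$. To bound its probability, consider the experiment $\mathbb P'$ in which the signs of device $i$ are uniform without the validity condition. Its reports are still defined by the right side of Eq. **S9**. Define its uploads for invalid signs arbitrarily, and extend the strategy and $\hat X_i$ arbitrarily to any new transcripts. The original experiment is $\mathbb P'$ conditioned on validity, so
$$\mathbb P(A_i)\le\tfrac{16}{15}\,\mathbb P'(A_i).$$

Under $\mathbb P'$, given a transcript in which $i$ is not exposed, at least $N/2$ of its signs remain independent and uniform. The event $A_i$ requires their sum to lie in a given interval of length $\sqrt N/3$.

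- If $\sqrt N<6$, this interval contains at most one possible value, which has probability at most $1/2$.
- Otherwise, it contains at most $\sqrt N/3$ possible values, each with probability at most $\sqrt{2/N}$.

In both cases $\mathbb P'(A_i)\le1/2$, so $\mathbb P(A_i)\le8/15$. Therefore,
$$\frac1U\sum_i\mathbb P\big(|\hat X_i-X_i|>1/24\big)\ge1-\frac14-\frac8{15}>\frac15.$$
This proves Eq. **S11** with $c_2=1/(5\cdot24^2)$ and completes the proof. ∎
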